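# How Many Representers Does an Approximate Representer Theorem Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Hilbert space the representer theorem puts the solutions for all labels into one subspace of dimension at most $m$, the number of data. The exact and approximate representer theorems known for general Banach spaces constrain only the dual element of a solution. We ask how large a subspace must be if it may depend on the data functionals, but not on the labels, and must always contain an interpolant whose norm is optimal up to a factor $K$. Our bounds are for worst case data in real, infinite dimensional spaces.

If the dual space has cotype index $q<\infty$, then dimension $m^{q-1-o(1)}$ is necessary for every fixed $K$. The tensor kernels for $\ell^p$ with even conjugate exponent therefore have the optimal growth exponent, even among approximate methods. A polynomial bound whose exponent does not depend on the accuracy forces the dual to have type index 2 and an even integer as cotype index. For strictly convex, reflexive, rearrangement invariant spaces on $[0,1]$ we give a necessary and sufficient condition for such a bound, and show that it always comes from an exact representer theorem. Finally, we construct uniformly convex and uniformly smooth spaces whose $n$-dimensional subspaces depart from Hilbert space arbitrarily slowly, but which need exponential dimension for every $K$.

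## 1 Introduction

Many learning methods fit a function to data by solving

$$\inf\{\mathcal E((L_i(f),y_i)_{i=1}^m)+\lambda\Omega(f): f\in\mathcal B\}.\tag{1}$$

Here $\mathcal B$ is a real Banach space, $L_1,\dots,L_m\in\mathcal B^*$ are the data functionals, $y\in\mathbb R^m$ holds the labels, $\mathcal E$ measures the error and $\Omega$ is a regulariser. If $\Omega$ is a nondecreasing function of the norm, nothing is lost by replacing $f$ with an element of smaller norm and the same values $L_i(f)$. The core of (1) is then minimal norm interpolation,

$$\mu(y)=\inf\{\|f\|: f\in\mathcal B,\ L_i(f)=y_i\text{ for }i=1,\dots,m\}.\tag{2}$$

In a Hilbert space the solutions of (2) lie in the span of $m$ representers. This subspace can be set up before any label is seen, and it serves every error function and every $\lambda$.

Argyriou, Micchelli and Pontil [1] asked which regularisers on a Hilbert space have a representer theorem. Schlegel took this question to uniformly convex and uniformly smooth spaces [20], and then to reflexive spaces [21]. In non-reflexive spaces the infimum need not be attained, and in [22] he introduced approximate representer theorems. These ask for almost optimal solutions with a dual element close to $\operatorname{span}\{L_i\}$.

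In these Banach space results, as in the formulations of Wang and Xu [24], it is the dual element that is confined to a small subspace. The duality mapping is nonlinear, so the solutions themselves can span an infinite dimensional space. Linear statements are known in special cases. Song, Zhang and Hickernell [23] obtain them for the $\ell^1$ norm under a strong condition on the kernel. For $\ell^p$ with even conjugate exponent $q$, the tensor kernels used by Salzo, Suykens and Rosasco [19] give an exact linear representer theorem with about $m^{q-1}$ terms.

Once approximate solutions are accepted, as in [22], a finite dimensional subspace serving all labels exists in every Banach space. What matters is its size. Let $r_{\mathcal B}(m,K)$ be the dimension needed, for worst case data, to solve (2) up to a factor $K$ for all labels. One might hope that approximation makes tensor kernels much smaller, that it removes the restriction to even $q$, or that good geometry keeps $r_{\mathcal B}$ small. We prove the following for infinite dimensional $\mathcal B$.

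- If $\mathcal B^*$ has cotype index $q<\infty$, then $r_{\mathcal B}(m,K)\ge m^{q-1-o(1)}$ for every fixed $K$. This is sharp for every even $q$ (Theorem 2.10 and Corollary 2.11).
- Unless $\mathcal B^*$ has type index 2 and an even integer as cotype index, no single power of $m$ suffices for all accuracies, and a suitable inverse polynomial accuracy requires exponential dimension (Theorem 2.10).
- A strictly convex, reflexive, rearrangement invariant space on $[0,1]$ satisfies $r_{\mathcal B}(m,1+\varepsilon)=O(m^\alpha)$ for every $\varepsilon>0$ if and only if each functional is normed by a polynomial in itself of degree at most $\alpha$. The bound then holds with $\varepsilon=0$ as well (Theorem 2.12).
- Uniform convexity and uniform smoothness are compatible with exponential growth for every $K$. This remains so when the distance of $n$-dimensional subspaces to Hilbert space grows arbitrarily slowly (Theorem 2.8).

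The closest earlier work concerns the uniform approximation property, which asks for an operator of small rank and bounded norm fixing a given subspace. Figiel, Johnson and Schechtman [7] proved exponential lower bounds on this rank for $L^1$. Johnson and Pisier [11] showed that linear rank characterises weak Hilbert spaces. Bourgain [3] used translation invariant subspaces to rule out polynomial rank in $L^q$ for $1<q<\infty$, $q\ne2$. For reflexive $\mathcal B$, the adjoint of such an operator on $\mathcal B^*$ provides a subspace of the kind we want. The converse fails, since Bourgain's theorem includes even $q$, where tensor kernels exist. Lower bounds on the rank thus do not answer our question.

A distinction between even and non-even exponents also appears in the sketching bounds of Li, Wang and Woodruff [15], which use the Fourier spectrum of powers of linear forms on the cube. The change of behaviour we find below exponent 2 parallels the counterexamples to heat smoothing of Heilman and Ivanisvili [8].

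## 2 The size of an approximate representer theorem

All spaces are real. We impose no formula on the representers, so the lower bounds apply to every way of choosing them.

**Definition 2.1** *(Representing subspace).* Let $K\ge1$. A finite dimensional subspace $E\subset\mathcal B$ is *$K$-representing* for $L_1,\dots,L_m$ if, whenever the constraints in (2) can be satisfied, they are satisfied by some $f\in E$ with $\|f\|\le K\mu(y)$. We write $r_{\mathcal B}(m,K)$ for the least $r\le\infty$ such that any $m$ functionals have a $K$-representing subspace of dimension at most $r$.

This number is nondecreasing in $m$ and nonincreasing in $K$. Take the norm as regulariser and choose, for each $y$ with $\mu(y)=1$, an $\varepsilon$-approximate solution in the sense of [22]. These solutions span a space of infinite dimension or a $(1+\varepsilon)$-representing subspace, however they are chosen.

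**Lemma 2.2.**

(i) A finite dimensional $E$ is $K$-representing if and only if $\|L\|\le K\|L|_E\|$ for all $L\in\operatorname{span}\{L_i\}$.

(ii) Let $X$ be finite dimensional and let $U:X^*\to\mathcal B^*$ be linear with $\|L\|\le\|UL\|\le\Lambda\|L\|$. Then $r_{\mathcal B}(m,K)\ge r_X(m,\Lambda K)$.

(iii) For $K>1$ we have $r_{\mathcal B}(m,K)\le(5K/(K-1))^m$.

*Proof.* (i) If $E$ is $K$-representing, every $f$ with $\|f\|\le1$ agrees on the $L_i$ with an element of $E$ of norm at most $K$. This gives the inequality. Conversely, assume the inequality and let $f$ interpolate $y$. The map $L|_E\mapsto L(f)$ is well defined on a subspace of $E^*$ and has norm at most $K\mu(y)$. A Hahn–Banach extension is the required element of $E^{**}=E$.

(ii) Define $V:\mathcal B\to X$ by $L(Vf)=(UL)(f)$, so that $\|V\|\le\Lambda$. If $E$ is $K$-representing for the $UL_i$, then for $L\in\operatorname{span}\{L_i\}$

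$$\|L\|\le\|UL\|\le K\|(UL)|_E\|\le K\Lambda\|L|_{VE}\|.$$

(iii) Let $1-2\delta=1/K$. The unit sphere of $\operatorname{span}\{L_i\}$ has a $\delta$-net with at most $(1+2/\delta)^m$ points. For each of them choose a unit vector on which it is at least $1-\delta$. By (i) these vectors span a $K$-representing subspace. ∎

Our main tool says that many representers are needed when a function with few Fourier coefficients can be shortened by subtracting a function with uniformly small Fourier coefficients. The averaging step in its proof is the standard one for widths of translation invariant sets, as in Ismagilov [10].

Let $G=\mathbb F_2^n$, identified with $\{-1,1\}^n$ when convenient. We give $G$ the uniform probability and write $\langle f,w\rangle=\mathbb E fw$.

**Lemma 2.3.** Let $X$ be $\mathbb R^G$ with a translation invariant norm, and let $\|\cdot\|_*$ be the dual norm. Let $f,h\in\mathbb R^G$, where $f$ has at most $m$ nonzero Fourier coefficients. Put

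$$\Delta=K^{-1}\|f\|_*-\|f-h\|_*,\qquad \eta=\max|\hat h|,\qquad k=r_X(m,K).$$

(i) If $\|g\|_*\le M\|g\|_2$ for all $g$ whose spectrum is contained in that of $h$, then $\Delta\le M\eta\sqrt k$.

(ii) If $X=L^p(G)$ with $1<p<\infty$ and conjugate exponent $q$, then $\Delta\le k\|h\|_1^{1-\kappa}\eta^\kappa$, where $\kappa=2/\max(p,q)$.

*Proof.* We may assume $\Delta>0$. Take as data the characters in the spectrum of $f$, and let $E$ be $K$-representing with $\dim E\le k$. The span of the data contains every translate $f_a=f(\cdot+a)$. By Lemma 2.2(i) there is $w_a$ in the unit ball of $E$ with $\langle f_a,w_a\rangle\ge\|f\|_*/K$. Hence

$$\langle h_a,w_a\rangle\ge\Delta\qquad\text{for all }a\in G.$$

(i) Let $\Pi$ be the orthogonal projection onto the functions with spectrum contained in that of $h$. From $\|\Pi w\|_2^2=\langle\Pi w,w\rangle\le M\|\Pi w\|_2\|w\|$ we get $\|\Pi w_a\|_2\le M$. If $(e_i)$ is an orthonormal basis of $\Pi E$, then $\Delta^2\le M^2\sum_i\langle h_a,e_i\rangle^2$. Now average over $a$, using

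$$\mathbb E_a\langle h_a,e_i\rangle^2=\|h*e_i\|_2^2\le\eta^2.$$

(ii) Let $(e_i)$ be an Auerbach basis of $E$. Then $\Delta\le\sum_i|\langle h_a,e_i\rangle|$, and averaging gives $\Delta\le\sum_i\|h*e_i\|_p$. Convolution with $h$ has norm $\eta$ on $L^2$ and norm at most $\|h\|_1$ on $L^1$ and $L^\infty$. The Riesz–Thorin theorem completes the proof. ∎

### 2.1 Lower bounds from copies of $\ell^q$

Recall that $\ell^q$ is *finitely representable* in $\mathcal B^*$ if $\mathcal B^*$ contains a $(1+\varepsilon)$-isomorphic copy of $\ell^q_n$ for all $n$ and all $\varepsilon>0$. With $p$ conjugate to $q$, Lemma 2.2(ii) then gives

$$r_{\mathcal B}(m,K)\ge r_{L^p(G)}(m,K')\qquad\text{for all }G\text{ and all }K'>K.\tag{3}$$

On $\{-1,1\}^n$ put

$$W_j=\binom nj^{-1/2}\sum_{|A|=j}\prod_{i\in A}x_i .$$

With $W_{-1}=0$, these functions satisfy

$$W_1W_j=\sqrt{(j+1)(n-j)/n}\;W_{j+1}+\sqrt{j(n-j+1)/n}\;W_{j-1}.$$

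As $n\to\infty$ this becomes the recurrence of the Hermite polynomials $H_j$, orthonormal for the standard Gaussian measure $\gamma$. So $W_j$ is a polynomial in $W_1$ whose coefficients tend to those of $H_j$. By the central limit theorem and Khintchine's inequality, for fixed $l$ and a standard Gaussian $\xi$,

$$(W_0,\dots,W_l)\to(H_0(\xi),\dots,H_l(\xi))\quad\text{in law, with each moment bounded in }n.\tag{4}$$

**Proposition 2.4** *(The growth exponent).* Let $2\le q<\infty$ and suppose $\ell^q$ is finitely representable in $\mathcal B^*$. For every $K\ge1$ and $\beta<q-1$ we have $r_{\mathcal B}(m,K)\ge m^\beta$ for all large $m$.

*Proof.* Lemma A.1 in the appendix gives integers $d\ge1$ and $D>\beta d$, and polynomials

$$P=\sum_{j\le d}a_jH_j,\qquad Q=\sum_{D\le j\le l}b_jH_j,$$

with $\|P\|_{L^q(\gamma)}=1$ and $\|P-Q\|_{L^q(\gamma)}\le1/(8K)$. On $\{-1,1\}^n$ let $f=\sum a_jW_j$ and $h=\sum b_jW_j$.

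Apply Lemma 2.3(i) to $L^p(G)$ with the factor $2K$. By (4), $\Delta\ge1/(4K)$ for large $n$. The function $f$ has at most $(n+1)^d$ nonzero Fourier coefficients, and $\eta=O(n^{-D/2})$. By Bonami's inequality (Theorem B.2) we can take $M=(q-1)^{l/2}$, which does not depend on $n$. With (3) this gives

$$r_{\mathcal B}((n+1)^d,K)\ge cn^D$$

for some $c>0$ and all large $n$. Take $n=\lfloor m^{1/d}\rfloor-1$ and use $D/d>\beta$. ∎

If $q$ is not even, the duality mapping of $\ell^q$ has a singularity wherever a coordinate vanishes. The next result measures the cost of resolving it.

**Proposition 2.5** *(Non-even exponents).* Let $1<q<\infty$ not be an even integer, and suppose $\ell^q$ is finitely representable in $\mathcal B^*$. There are $c>0$ and $C\ge2$, depending only on $q$, such that for all integers $D\ge C$ and $m\ge CD$

$$r_{\mathcal B}\big(m,\,1+cD^{-(q+1)/2}\big)\ge(m/D)^{cD}.$$

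*Proof.* All constants below depend only on $q$.

**Part 1:** *A perturbation without low frequencies.* Let $\iota(u)=|u|^{q-1}\operatorname{sgn}u$. Consider the Schwartz functions

$$\varphi(u)=\int b(\zeta)e^{i\zeta u}\,d\zeta,\qquad b\in C_c^\infty(\{1<|\zeta|<2\}).$$

Suppose $\int\iota\varphi=0$ for all of them. By homogeneity, the Fourier transform of the tempered distribution $\iota$ then vanishes away from $0$. So $\iota$ is a polynomial, which happens only for even $q$.

This class of functions is closed under conjugation, so there is a real $\varphi$ in it with $\int\iota\varphi>0$. The derivative of $t\mapsto\int(|u-t\varphi(u)|^q-|u|^q)\,du$ at $0$ is $-q\int\iota\varphi$. After scaling $\varphi$, the continuous and rapidly decreasing function

$$\Psi(u)=|u-\varphi(u)|^q-|u|^q$$

therefore has negative integral.

**Part 2:** *Shortening a linear form.* On $\{-1,1\}^m$ put

$$f=W_1,\qquad h_0=\sigma^{-1}\varphi(\sigma f),\qquad \sigma^2=aD,\qquad a=8+4\log(2q).$$

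The values of $\sigma f$ lie in an arithmetic progression with step $\tau=2\sigma/\sqrt m$. The local central limit theorem gives, uniformly over the points $u$ of this progression,

$$\sigma\,\mathbb P(\sigma f=u)=\frac{\tau}{\sqrt{2\pi}}\big(e^{-u^2/2\sigma^2}+o(1)\big)\qquad(m\to\infty).$$

When $D$ and $m/D$ tend to infinity, we have $\sigma\to\infty$ and $\tau\to0$. Convergence of Riemann sums then shows

$$\sigma^{q+1}\big(\|f-h_0\|_q^q-\|f\|_q^q\big)=\sigma\,\mathbb E\Psi(\sigma f)\longrightarrow\frac1{\sqrt{2\pi}}\int\Psi<0.$$

Since $\|f\|_q$ lies between two positive constants, for large $D$ and $m/D$ we get

$$\|f-h_0\|_q\le\|f\|_q-c_1D^{-(q+1)/2}.\tag{5}$$

**Part 3:** *The Fourier coefficients.* Assume $\tau\le1$. For $1<|\zeta|<2$ and $\omega=\zeta\sigma/\sqrt m$,

$$e^{i\zeta\sigma f}=\prod_{j=1}^m(\cos\omega+ix_j\sin\omega).$$

The Fourier coefficients of degree $j$ have modulus at most $\tau^j$. Their squared moduli add up to $\mathbb P(Z=j)$, where $Z$ is binomial with parameters $m$ and $\sin^2\omega\ge\sigma^2/(2m)$. Moreover

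$$\mathbb P(Z<D)\le2^D\,\mathbb E2^{-Z}\le2^De^{-aD/4}.$$

Let $h_1$ be the part of $h_0$ of degree less than $D$. Integrating over $\zeta$, and using Theorem B.2 if $q>2$, we obtain

$$\|h_1\|_q\le q^{D/2}\|h_1\|_2\le\|b\|_1(2q)^{D/2}e^{-aD/8}=\|b\|_1e^{-D}.$$

The function $h=h_0-h_1$ has $\|h\|_1\le2\|b\|_1$ and $\max|\hat h|\le\|b\|_1\tau^D$.

Apply Lemma 2.3(ii) with the factor $1+c_2D^{-(q+1)/2}$. If $c_2$ is small and $D$ is large, (5) gives $\Delta\ge\frac12c_1D^{-(q+1)/2}$. Hence, for large $D$ and $m/D$,

$$k\ge c_3D^{-(q+1)/2}\Big(\frac m{4aD}\Big)^{\kappa D/2}\ge\Big(\frac mD\Big)^{\kappa D/4}.$$

The claim follows from (3) with any positive $c<\min(c_2,\kappa/4)$. ∎

Below exponent 2, polynomial size is impossible even for a large fixed factor. The proof uses the Fourier transform of the set of invertible matrices, a classical computation (see Delsarte [4]). The point is that its Möbius expansion converges in $L^q$ for $q<2$, uniformly in the size of the matrices.

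**Proposition 2.6** *(Exponents below two).* Let $1<q<2$ and suppose $\ell^q$ is finitely representable in $\mathcal B^*$. For every $K\ge1$ there is $c>0$ such that $r_{\mathcal B}(m,K)\ge m^{c\log m}$ for all large $m$.

*Proof.* Let $G$ be the group of $n\times n$ matrices over $\mathbb F_2$, with characters $\chi_B(A)=(-1)^{\operatorname{tr}AB}$. Let $N_i(A)$ count the $i$-dimensional subspaces of $\ker A$. For $d\le n$ put

$$h=\sum_{i=0}^n(-1)^i2^{i(i+1)/2}N_i,\qquad f=\sum_{i=0}^d(-1)^i2^{i(i+1)/2}N_i.$$

We write $\binom ji_2$ for the number of $i$-dimensional subspaces of $\mathbb F_2^j$. It is at most $4\cdot2^{i(j-i)}$.

**Part 1:** *The spectra.* For a subspace $U$ of dimension $i$,

$$\mathbf 1[U\subset\ker A]=2^{-ni}\sum_{\operatorname{im}B\subset U}\chi_B(A).$$

So the spectrum of $f$ consists of matrices of rank at most $d$, and there are at most $4^{dn}$ of these. For $B$ of rank $j$, substitute $l=n-i$ and use the Gaussian binomial theorem:

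$$\hat h(B)=(-1)^n2^{-\binom n2}\sum_{l=0}^{n-j}(-1)^l2^{\binom l2}\binom{n-j}l_2=(-1)^n2^{-\binom n2}\prod_{l=0}^{n-j-1}(1-2^l).$$

The product vanishes unless $j=n$. Thus $\eta=2^{-\binom n2}$.

**Part 2:** *The norms.* More than a quarter of all matrices are invertible, and $f=1$ on them. Hence $\|f\|_q\ge1/4$. Next,

$$\mathbb P(\dim\ker A=j)\le\mathbb EN_j=2^{-nj}\binom nj_2\le4\cdot2^{-j^2}.$$

Since $q<2$, this gives

$$\mathbb EN_i^q\le64\sum_{l\ge0}2^{qil-(i+l)^2}\le128\cdot2^{-i^2},\qquad \|f-h\|_q\le128\sum_{i>d}2^{i(i+1)/2-i^2/q}.$$

The last series converges because $1/q>1/2$. Choose $d\ge1$, depending only on $q$ and $K$, so that this bound is at most $1/(8K)$.

Lemma 2.3(i) with the factor $2K$ and $M=1$ applies once $d$ is increased to make the bound at most $1/(16K)$. Then $\Delta\ge1/(16K)$, and (3) yields

$$r_{\mathcal B}(4^{dn},K)\ge2^{n(n-1)}/(16K)^2.$$

Take $n=\lfloor d^{-1}\log_4m\rfloor$. ∎

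### 2.2 Spaces close to Hilbert space

Copies of $\ell^q$ are not the only obstruction. To show this we truncate the logarithmic map of Kalton and Peck [13] and apply it to the coefficients of a vector along exponentially many almost orthogonal directions. Few of these coefficients can be large at once, so the map remains almost additive. It nevertheless sends the chosen directions to long, mutually orthogonal vectors.

In this subsection $|\cdot|$ is the Euclidean norm. A space is *$C$-Hilbertian* if its Banach–Mazur distance to a Hilbert space is at most $C$.

**Lemma 2.7.** Let $K\ge1$ and $0<\delta\le1$. There is $c=c(K,\delta)>0$ such that for each $m$ there is a finite dimensional space $X$ with the following properties, where $C$ is an absolute constant.

(i) $r_X(m,K)\ge\frac34\lfloor e^{cm}\rfloor$.

(ii) $X$ has a 29-Hilbertian subspace with Euclidean quotient.

(iii) $X$ is $CK^2$-Hilbertian, and its subspaces of dimension at most $\delta^{-2}$ are $C$-Hilbertian.

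*Proof.* Let $\theta=e^{-58K/\delta}$, $c=\theta^4/16$ and $N=\lfloor e^{cm}\rfloor$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $u_1,\dots,u_N\in\mathbb R^m$ with $|\langle u_i,u_j\rangle|\le\theta^2/2$ for $i\ne j$.

Call $j$ *heavy* for $y\ne0$ if $|\langle y,u_j\rangle|>\theta|y|$. The Gram matrix of at most $1+2/\theta^2$ of the $u_j$ has norm at most 2. Over any such set, $\sum\langle y,u_j\rangle^2\le2|y|^2$. There can therefore not be $\lfloor2/\theta^2\rfloor+1$ heavy indices, and so

$$\sum_{j\text{ heavy for }y}\langle y,u_j\rangle^2\le2|y|^2.\tag{6}$$

**Part 1:** *An almost additive map.* For $t>0$ let $\omega_t(s)=s\log_+(|s|/t)$. Define maps $\mathbb R^m\to\mathbb R^N$ by

$$T_t(y)=\big(\omega_t(\langle y,u_j\rangle)\big)_{j\le N},\qquad T(y)=T_{\theta|y|}(y),\qquad T(0)=0.$$

Then $T(sy)=sT(y)$ for all real $s$, and $T(u_j)=\log(1/\theta)e_j$. By (6), $|T(y)|\le\sqrt2\log(1/\theta)|y|$. We claim that

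$$|T(y+y')-T(y)-T(y')|\le4(|y|+|y'|).\tag{7}$$

Let $R=|y|+|y'|>0$ and $t=\theta R$. For nonzero $v\in\{y,y',y+y'\}$, the vectors $T(v)$ and $T_t(v)$ differ only at indices heavy for $v$. So (6) gives

$$|T(v)-T_t(v)|\le\sqrt2\,|v|\log(R/|v|)\le\sqrt2R/e.$$

Let $M_j$ be the largest of the three numbers $|\langle v,u_j\rangle|$. For $0<|s|\le M_j$,

$$|\omega_t(s)-s\log_+(M_j/t)|\le|s|\log(M_j/|s|)\le M_j/e.$$

The $j$-th coordinate of $T_t(y+y')-T_t(y)-T_t(y')$ thus has modulus at most $3M_j/e$. It vanishes if $M_j\le t$. By (6),

$$\sum_{M_j>t}M_j^2\le2(|y|^2+|y'|^2+|y+y'|^2)\le4R^2.$$

Since $(3\sqrt2+6)/e<4$, this proves (7).

**Part 2:** *From two terms to many.* This step is a special case of a theorem of Kalton [12], and we give a direct argument. Let $A$ be the least constant with $|\mathbb ET(V)|\le A(\mathbb E|V|^2)^{1/2}$ for all finitely valued random vectors $V$ of mean zero. It is finite because $T$ is homogeneous and bounded on the sphere. Applying (7) to $V$ and an independent copy gives $2A\le\sqrt2A+8$, so $A\le14$.

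Suppose $\sum_iv_i=0$ with all $v_i\ne0$, and put $R=\sum_i|v_i|$. Let $V=Rv_i/|v_i|$ with probability $|v_i|/R$. For $\Phi=\delta T$ we obtain

$$\Big|\sum_i\Phi(v_i)\Big|\le14\delta\sum_i|v_i|\qquad\text{whenever }\sum_iv_i=0.\tag{8}$$

**Part 3:** *The space.* On $X=\mathbb R^N\times\mathbb R^m$ define

$$\|(z,y)\|=\inf\Big\{\Big|z-\sum_i\Phi(v_i)\Big|+\sum_i|v_i| : y=\sum_iv_i\Big\},$$

where the sums are finite. This is homogeneous, subadditive and at least $|y|$. Writing $\rho(z,y)=|z-\Phi(y)|+|y|$, we get from (8)

$$\rho(z,y)/29\le\|(z,y)\|\le\rho(z,y).$$

So it is a norm, and (ii) holds with the subspace $\mathbb R^N\times\{0\}$.

Suppose $S$ is linear and $|\Phi(y)-Sy|\le b|y|$ on a subspace $Y\subset\mathbb R^m$. On $\mathbb R^N\times Y$, each of $\rho(z,y)$ and $|z-Sy|+|y|$ is at most $1+b$ times the other. Hence $\mathbb R^N\times Y$ is $29\sqrt2(1+b)^2$-Hilbertian. For $Y=\mathbb R^m$ take $S=0$ and $b=83K$. If $\dim Y\le\delta^{-2}$, let $S$ agree with $\Phi$ on an orthonormal basis of $Y$. Then (8) allows $b=14\delta(1+\sqrt{\dim Y})\le28$. This proves (iii).

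For (i), take as data the $m$ coordinates of $y$. Then $\mu(u_j)=1$ and $\Phi(u_j)=58Ke_j$. A $K$-representing subspace $E$ therefore contains points $(z_j,u_j)$ with $|z_j-58Ke_j|\le29K$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\operatorname{span}\{z_j\}$. Every $e_j$ is within $1/2$ of its range, so

$$\dim E\ge\operatorname{rank}\Pi=\sum_j|\Pi e_j|^2\ge3N/4.\qquad∎$$

**Theorem 2.8.** Let $\Lambda:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. There are a separable, uniformly convex and uniformly smooth Banach space $\mathcal B$ and a constant $C$ such that

(i) every $n$-dimensional subspace of $\mathcal B$ is $C\Lambda(n)$-Hilbertian;

(ii) $\mathcal B$ and $\mathcal B^*$ have every type below 2 and every cotype above 2;

(iii) for every $K\ge1$ there is $c>0$ with $r_{\mathcal B}(m,K)\ge e^{cm}$ for all large $m$.

*Proof.* For each integer $K\ge1$ choose $\delta_K\in(0,1]$ such that $\Lambda(n)\ge K^2$ whenever $n>\delta_K^{-2}$. Let $X_{K,m}$ be given by Lemma 2.7 with $\delta=\delta_K$, and let $\mathcal B$ be the $\ell^2$-sum of all the $X_{K,m}$.

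By Lemma 2.7(iii), subspaces of dimension at most $n$ in any summand are $C\Lambda(n)$-Hilbertian. A subspace of $\mathcal B$ lies in the $\ell^2$-sum of its projections to the summands, which proves (i). Each $X_{K,m}^*$ embeds isometrically in $\mathcal B^*$, so (iii) follows from Lemma 2.2(ii).

By Lemma 2.7(ii), $\mathcal B$ has a closed subspace which, together with its quotient, is isomorphic to a Hilbert space. Theorem B.3 gives (ii), and an equivalent norm that is uniformly convex and uniformly smooth. Passing to this norm changes $C$ and $K$ only by fixed factors, so all three statements persist. ∎

### 2.3 Existence of polynomial representer theorems

We can now treat arbitrary spaces. The *type index* of a Banach space is the supremum of its Rademacher types, and its *cotype index* is the infimum of its Rademacher cotypes.

**Definition 2.9.** We say that $\mathcal B$ has a *polynomial representer theorem with exponent $\alpha$* if $r_{\mathcal B}(m,1+\varepsilon)=O(m^\alpha)$ for every $\varepsilon>0$. The implied constant may depend on $\varepsilon$ in any way.

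**Theorem 2.10.** Let $\mathcal B$ be an infinite dimensional Banach space whose dual has type index $s$ and cotype index $q$. Fix $K\ge1$ and let $m\to\infty$.

(i) If $q<\infty$, then $r_{\mathcal B}(m,K)\ge m^{q-1-o(1)}$. If $q=\infty$, then $r_{\mathcal B}(m,K)\ge e^{cm}$ for some $c>0$.

(ii) If $s<2$, then $r_{\mathcal B}(m,K)\ge m^{c\log m}$ for some $c>0$.

(iii) Unless $s=2$ and $q$ is an even integer, there are $c,C>0$ with $r_{\mathcal B}(m,1+m^{-C})\ge e^{cm}$.

(iv) If $\mathcal B$ has a polynomial representer theorem with exponent $\alpha$, then $s=2$ and $q$ is an even integer with $q\le\alpha+1$.

*Proof.* By Theorem B.1, $\ell^t$ is finitely representable in $\mathcal B^*$ for $t=q$ and for all $t\in[s,2]$. Proposition 2.4 gives (i) for finite $q$, and Proposition 2.6 gives (ii). If $q=\infty$, then every finite dimensional normed space embeds almost isometrically in $\mathcal B^*$. Lemmas 2.2(ii) and 2.7(i) then give the rest of (i).

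Under the hypothesis of (iii), some $\ell^t$ with $1<t<\infty$ and $t$ not an even integer is finitely representable in $\mathcal B^*$. Apply Proposition 2.5 to this exponent. Taking $D$ proportional to $m$ gives $r_{\mathcal B}(m,1+m^{-t-1})\ge e^{cm}$ for large $m$. Taking $D$ fixed and large shows instead that no exponent $\alpha$ works for all $\varepsilon$. Together with (i) this proves (iv). ∎

The case $q=\infty$, which covers $\ell^1$, is closely related to [7] and is included for completeness. For the classical spaces the necessary condition in (iv) is also sufficient.

**Corollary 2.11.** Let $1\le p<\infty$ have conjugate exponent $q$, and let $\mathcal B$ be $\ell^p$, $L^p[0,1]$ or the Schatten class $S^p$ on real $\ell^2$. Then $\mathcal B$ has a polynomial representer theorem if and only if $q$ is an even integer. In that case, for every $K\ge1$,

$$\lim_{m\to\infty}\frac{\log r_{\mathcal B}(m,K)}{\log m}=q-1.$$

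*Proof.* The dual contains $\ell^q$ isometrically. Necessity follows from Proposition 2.5, or from Theorem 2.10(i) if $p=1$. The lower bound on the exponent is Proposition 2.4.

The upper bound is the observation behind tensor kernels [19]. For even $q$, a nonzero $L=\sum c_iL_i$ attains its norm at a multiple of $L^{q-1}$, or of $L(L^TL)^{q/2-1}$ in the Schatten case. This is a homogeneous polynomial of degree $q-1$ in $c$, with at most $m^{q-1}$ coefficients in $\mathcal B$. By Lemma 2.2(i) they span a 1-representing subspace. ∎

### 2.4 Rearrangement invariant spaces

By Theorem 2.8, the two indices cannot decide the question in general. A full characterisation becomes possible when the norm of a function depends only on its distribution, as in Orlicz and Lorentz spaces.

Let $\mathcal B$ be a strictly convex, reflexive, rearrangement invariant space on $[0,1]$. We use the standard facts that $\mathcal B^*$ is again rearrangement invariant, that dyadic step functions are dense in it, and that conditional expectations are contractions on both spaces [16, Section 2.a].

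Each nonzero $L\in\mathcal B^*$ attains its norm at a unique unit vector $J(L)\in\mathcal B$. The map $J$ is the Gâteaux derivative of the dual norm and is norm-to-weak continuous. Conditioning on $L$ and using uniqueness shows that $J(L)=\phi(L)$ for some Borel function $\phi$, which depends on $L$.

**Theorem 2.12.** Let $\mathcal B$ be a strictly convex, reflexive, rearrangement invariant space on $[0,1]$. Let $\alpha\ge1$ and $d=\lfloor\alpha\rfloor$. The following are equivalent.

(i) $\mathcal B$ has a polynomial representer theorem with exponent $\alpha$.

(ii) For each nonzero $L\in\mathcal B^*$ there is a polynomial $\phi$ of degree at most $d$ with $J(L)=\phi(L)$.

(iii) $r_{\mathcal B}(m,1)\le\binom{m+d}d$ for all $m$.

*Proof.* Assume (ii). The elements of $\mathcal B$ that are polynomials of degree at most $d$ in $L_1,\dots,L_m$ form a 1-representing subspace, by Lemma 2.2(i). This gives (iii), which implies (i). It remains to deduce (ii) from (i).

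**Part 1:** *Comparison with $L^t$.* By Theorem 2.10, $\mathcal B^*$ has some finite cotype $t_0\ge2$. The cotype inequality for the indicators of $n$ equal intervals, together with monotonicity of the norm, gives $\|\mathbf 1_A\|\le C|A|^{1/t_0}$. Fix $t>t_0$. Integrating over level sets, we get $\|g\|_{\mathcal B^*}\le C'\|g\|_t$. By duality $\mathcal B\subset L^{t'}$, where $t'$ is conjugate to $t$.

In particular, convergence in law with each moment bounded implies convergence of $\mathcal B^*$-norms, since the quantile functions then converge in $L^t$.

**Part 2:** *A dense set of functionals.* Let $u$ be a dyadic step function, viewed as a function on $G_0=\{-1,1\}^l$. Let $\delta>0$, let $\xi$ be a standard Gaussian variable on $[0,1]$ independent of this dyadic partition, and put $L=u+\delta\xi$. Such $L$ are dense in $\mathcal B^*$.

Fix $j>d$ and $v:G_0\to\mathbb R$. Identify $G=G_0\times\{-1,1\}^n$ with a dyadic partition, and let $X\subset\mathcal B$ consist of its step functions. By conditional expectation, $X^*$ is isometric to the corresponding subspace of $\mathcal B^*$. Apply Lemma 2.3(i), with the factor $1+\varepsilon$, to

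$$f=u+\delta W_1,\qquad h=vW_j.$$

Here $m\le2^l+n$ and $\eta=O(n^{-j/2})$. The constant $M$ is bounded in $n$ by Part 1 and Theorem B.2. By (i) and Lemma 2.2(ii), $k=O(n^\alpha)$. Since $j>\alpha$,

$$(1+\varepsilon)^{-1}\|f\|-\|f-h\|\le O(n^{(\alpha-j)/2})\longrightarrow0.$$

Using (4) and then letting $\varepsilon\to0$, we obtain $\|L\|\le\|L-vH_j(\xi)\|$. As $v$ can be scaled by any real number, differentiation gives

$$\mathbb E\,[J(L)\,vH_j(\xi)]=0\qquad\text{for all }v\text{ and all }j>d.$$

Write $J(L)=\phi(L)$ and let $v$ be the indicator of a point $a\in G_0$. The function $x\mapsto\phi(u(a)+\delta x)$ belongs to $L^{t'}(\gamma)$, and its Hermite coefficients vanish above degree $d$. Polynomials are dense in $L^t(\gamma)$, so it equals a polynomial of degree at most $d$ almost everywhere. The law of $L$ is absolutely continuous, so (ii) holds for $L$.

**Part 3:** *Passing to the limit.* Let $L\ne0$ be arbitrary. If $L$ takes at most $d$ values outside a null set, (ii) follows by Lagrange interpolation. Otherwise choose $L^{(n)}$ as in Part 2 converging to $L$ in norm and almost everywhere. Write $J(L^{(n)})=\phi_n(L^{(n)})$ with $\deg\phi_n\le d$. These functions are bounded in $L^1$ and converge weakly there to $J(L)$.

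Suppose the coefficients of the $\phi_n$ were unbounded. Normalising them, passing to a subsequence and applying Fatou's lemma would give a nonzero polynomial $\psi$ of degree at most $d$ with $\psi(L)=0$ almost everywhere. We have excluded this. So a subsequence of $\phi_n$ converges to a polynomial $\phi$, and $\phi_n(L^{(n)})\to\phi(L)$ almost everywhere along it. Weak and almost everywhere limits in $L^1$ agree, whence $J(L)=\phi(L)$. ∎

## 3 Conclusions

Approximation restores a linear representer theorem in every Banach space, but the resulting subspace can be very large. For $\ell^p$ with even conjugate exponent, no fixed loss in the norm lowers the growth exponent of tensor kernels. For all other $p$, a suitable inverse polynomial accuracy requires exponentially many representers. Among strictly convex, reflexive, rearrangement invariant spaces on $[0,1]$, every polynomial representer theorem can be made exact.

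### 3.1 Optimality

The exponent in Theorem 2.10(i) is attained for every even $q$, and every cotype index allowed by Theorem 2.10(iv) occurs. For fixed $K>1$, the exponential lower bounds match Lemma 2.2(iii) up to the constant in the exponent. Theorem 2.8 cannot hold for bounded $\Lambda$. The space would then be isomorphic to a Hilbert space, and $m$ representers would suffice for some $K$.

Exact interpolation is not the cause of these bounds. Suppose $E$ always contains an $f$ with $\|f\|\le K\mu(y)$ whose residual $y'=y-(L_i(f))_i$ satisfies $\mu(y')\le\delta\mu(y)$, where $\delta<1$. Correcting the residual repeatedly shows that $E$ is $K/(1-\delta)$-representing.

The bounds do depend on the subspace being independent of the labels, and they concern worst case data. They say nothing against small subspaces for a particular kernel, or against fast nonlinear algorithms for the dual problem.

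### 3.2 Future work

One case of $\ell^p$ is left open. Let $1<p<2$ with $q$ not an even integer, and fix $K>1$. We do not know whether $r_{\ell^p}(m,K)$ is polynomial in $m$. If it is, Proposition 2.4 shows that the exponent is at least $q-1$. For $K=1+\varepsilon$ with small $\varepsilon$, Proposition 2.5 shows that it is at least of order $\varepsilon^{-2/(q+1)}$. For $2<p<\infty$ the growth is superpolynomial by Proposition 2.6, but we have not determined its true order.

## References

[1] A. Argyriou, C. A. Micchelli and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *J. Mach. Learn. Res.* 10 (2009), 2507–2529.

[2] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20 (1970), 335–402.

[3] J. Bourgain. A remark on the behaviour of $L^p$-multipliers and the range of operators acting on $L^p$-spaces. *Israel J. Math.* 79 (1992), 193–206.

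[4] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory Ser. A* 25 (1978), 226–241.

[5] P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.* 13 (1972), 281–288.

[6] P. Enflo, J. Lindenstrauss and G. Pisier. On the "three space problem". *Math. Scand.* 36 (1975), 199–210.

[7] T. Figiel, W. B. Johnson and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Math.* 89 (1988), 79–103.

[8] S. Heilman and P. Ivanisvili. A counterexample to Mendel–Naor heat smoothing for $1<p<2$. arXiv:2612.36345.

[9] J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12 (1961), 981–983.

[10] R. S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. *Funct. Anal. Appl.* 2 (1968), 125–132.

[11] W. B. Johnson and G. Pisier. The proportional UAP characterizes weak Hilbert spaces. *J. London Math. Soc.* 44 (1991), 525–536.

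[12] N. J. Kalton. The three space problem for locally bounded F-spaces. *Compositio Math.* 37 (1978), 243–276.

[13] N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* 255 (1979), 1–30.

[14] J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach réticulés. *Ann. of Math.* 104 (1976), 1–29.

[15] Y. Li, R. Wang and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.* 50 (2021), 1287–1335.

[16] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II.* Springer, 1979.

[17] B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58 (1976), 45–90.

[18] H. N. Mhaskar and E. B. Saff. Extremal problems for polynomials with exponential weights. *Trans. Amer. Math. Soc.* 285 (1984), 203–234.

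[19] S. Salzo, J. A. K. Suykens and L. Rosasco. Solving $\ell^p$-norm regularization with tensor kernels. arXiv:1707.05609.

[20] K. Schlegel. When is there a representer theorem? Nondifferentiable regularisers and Banach spaces. arXiv:1804.09605.

[21] K. Schlegel. When is there a representer theorem? Reflexive Banach spaces. arXiv:1809.10284.

[22] K. Schlegel. Approximate representer theorems in non-reflexive Banach spaces. arXiv:1911.00433.

[23] G. Song, H. Zhang and F. J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. arXiv:1101.4388.

[24] R. Wang and Y. Xu. Representer theorems in Banach spaces: minimum norm interpolation, regularized learning and semi-discrete inverse problems. arXiv:2006.14101.

## A Gaussian polynomials

The $L^q(\gamma)$ mass of a polynomial of degree $d$ can be placed as far out as about $\sqrt{2qd}$, and no further. This is a classical principle of weighted approximation (see Mhaskar and Saff [18]). To reach the same place in $L^p(\gamma)$ requires degree $(q/p)d=(q-1)d$. The next lemma makes this precise in the form needed for Proposition 2.4.

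**Lemma A.1.** Let $2\le q<\infty$, $\beta<q-1$ and $\varepsilon>0$. There are integers $d\ge1$ and $D>\beta d$, a polynomial $P$ of degree at most $d$, and a polynomial $Q\in\operatorname{span}\{H_j:j\ge D\}$ such that

$$\|P\|_{L^q(\gamma)}=1,\qquad\|P-Q\|_{L^q(\gamma)}\le\varepsilon.$$

*Proof.* Let $(\psi_j)$ be the orthonormal basis of Hermite functions in $L^2(\mathbb R)$. The first $n+1$ of them span the polynomials of degree at most $n$ multiplied by $e^{-u^2/2}$. They satisfy $\mathcal A\psi_j=(2j+1)\psi_j$ for $\mathcal A=u^2-d^2/du^2$. Also $\|\psi_j\|_\infty\le1$ by [9], so $\|\psi_j\|_q\le1$.

**Part 1:** *Hermite coefficients of a translate.* Fix $0<\delta<1$ and a Schwartz function $g$, and write $g_b=g(\cdot-b)$. The function $(\mathcal A-b^2)g_b$ is the translate by $b$ of $(2bu+u^2)g-g''$. Applying this twice gives $\|(\mathcal A-b^2)^2g_b\|_2=O(b^2)$ as $b\to\infty$.

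Let $I_b=\{j:|2j+1-b^2|\ge\delta b^2\}$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\sum_{j\in I_b}|\langle g_b,\psi_j\rangle|\le O(b^2)\Big(\sum_{j\in I_b}|2j+1-b^2|^{-4}\Big)^{1/2}=O(1/b).\tag{9}$$

Now let $F_t(x)=e^{tx-qt^2/2}$, which has norm one in $L^q(\gamma)$, and put

$$d=\lceil(1+\delta)qt^2/2\rceil,\qquad D=\lfloor(1-\delta)q(q-1)t^2/2\rfloor.$$

For small $\delta$ and all large $t$ we have $D>\beta d$.

**Part 2:** *Approximation by low degrees.* Up to a constant factor, $F\mapsto F(\sqrt q\,u)e^{-u^2/2}$ is an isometry from $L^q(\gamma)$ onto $L^q(\mathbb R)$. It sends $F_t$ to $e^{-(u-b)^2/2}$ with $b^2=qt^2$. All $j>d$ belong to $I_b$. By (9), truncating the Hermite expansion gives polynomials $P_t$ of degree at most $d$ with $\|F_t-P_t\|_{L^q(\gamma)}\to0$.

**Part 3:** *Approximation by high degrees.* Let $p$ be conjugate to $q$, and let $w$ be a polynomial of degree less than $D$ with $\|w\|_{L^p(\gamma)}\le1$. The function $\tilde w(u)=w(\sqrt p\,u)e^{-u^2/2}$ lies in $\operatorname{span}\{\psi_j:j<D\}$, and its $L^p(\mathbb R)$ norm is bounded in terms of $p$. Completing the square gives

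$$\int F_tw\,d\gamma=\sqrt{\frac p{2\pi}}\int g_b\tilde w\,du,\qquad g(u)=e^{-pu^2/2q},\qquad b^2=q(q-1)t^2.$$

All $j<D$ belong to $I_b$, and $|\langle\tilde w,\psi_j\rangle|\le\|\tilde w\|_p$. By (9), the integral is $O(1/t)$ uniformly in $w$.

By the Hahn–Banach theorem, $F_t$ is therefore within $O(1/t)$ in $L^q(\gamma)$ of a function orthogonal to all polynomials of degree less than $D$. Approximate that function by polynomials and delete their first $D$ Hermite components. The deletion is a bounded operator on $L^q(\gamma)$ which fixes the function being approximated. We obtain polynomials $Q_t\in\operatorname{span}\{H_j:j\ge D\}$ with $\|F_t-Q_t\|_{L^q(\gamma)}\to0$.

It remains to divide $P_t$ and $Q_t$ by $\|P_t\|_{L^q(\gamma)}$ and take $t$ large. ∎

## B Results from the literature

**Theorem B.1** *(Maurey and Pisier [17], Krivine [14]).* Let $Y$ be an infinite dimensional Banach space with type index $s$ and cotype index $q\le\infty$. Then $\ell^t$ is finitely representable in $Y$ for $t=q$ and for every $t\in[s,2]$.

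**Theorem B.2** *(Bonami [2]).* If $g:\{-1,1\}^n\to\mathbb R$ has degree at most $d$ and $2\le q<\infty$, then $\|g\|_q\le(q-1)^{d/2}\|g\|_2$.

**Theorem B.3** *(Enflo, Lindenstrauss and Pisier [6], Enflo [5]).* Suppose $\mathcal B$ has a closed subspace $Z$ such that $Z$ and $\mathcal B/Z$ are isomorphic to Hilbert spaces. Then $\mathcal B$ and $\mathcal B^*$ have every type below 2 and every cotype above 2. Moreover $\mathcal B$ is superreflexive, and so has an equivalent norm that is both uniformly convex and uniformly smooth.
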